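\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{assu}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\vt}{\vartheta}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\dP}{\dd_{\mathrm{Prok}}}
\newenvironment{pf}{\noindent\textbf{Proof.}}
  {\hfill\rule{2.3mm}{2.3mm}\par\medskip}

\title{Statistical Robustness of Empirical Risks\\
via the Mean Value Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the quantitative statistical robustness
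theorem of Guo, Xu and Zhang. The theorem says that, for every sample size, the
Kantorovich distance between the laws of the regularized empirical risk under
two data distributions is at most the Fortet-Mourier distance between those
distributions. Existing arguments rest on a tensorization lemma for product
measures or on optimal transport duality. We use neither. First, we prove the
theorem by differentiating one polynomial along the segment that joins the two
distributions. Second, we show that the same calculation yields their
qualitative robustness theorem, now for all sample sizes and regularization
parameters and with no uniform Glivenko-Cantelli property. Third, we recover
their uniform consistency theorem in a few lines.
\end{abstract}

\noindent\textbf{Keywords.} Empirical risk, statistical robustness,
Fortet-Mourier metric, mixtures of distributions

\section{Introduction}

In supervised learning, a model is chosen by minimizing an average loss over
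training data, often with a regularization term. The optimal value, known as
the empirical risk, is a random variable whose law is determined by the
distribution of the data. When the data are contaminated, they come from some
distribution $Q$ in place of the true distribution $P$, and one would like to
know how far this moves the law of the empirical risk.

Questions of this kind go back to Hampel \cite{Ham71}, and are studied for risk
measures by Cont et al.\ \cite{CDS10} and Kr\"atschmer et al.\ \cite{KSZ14}.
Guo, Xu and Zhang \cite{GXZ20} take them up for learning in a reproducing kernel
Hilbert space (RKHS). Their main result \cite[Theorem~4.2]{GXZ20} bounds the
Kantorovich distance between the two laws by the Fortet-Mourier distance
$\zeta_p(P,Q)$. More recently, Zhang et al.\ \cite{ZXS24} obtain related bounds
for kernel learning estimators, and Chen et al.\ \cite{CXZ24} give a criterion
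for general estimators and apply it to covariance and precision matrices.

We know of two routes to the main result of \cite{GXZ20}. The one taken there
uses a tensorization lemma, due to Guo and Xu \cite{GuX21} for $p=1$ and to Wang
et al.\ \cite{WXM20} in general. It introduces a pseudo-metric between
distributions of whole samples and passes from $P^{\otimes N}$ to
$Q^{\otimes N}$ one factor at a time. The other couples the two samples, as in
Bickel and Freedman \cite{BiF81} and Bobbia et al.\
\cite[Corollary~2.6]{BDV19}. It gives a bound in terms of a transport cost, and
a duality theorem is then needed to reach $\zeta_p$. In this paper we take a
more direct route, and use it in three ways.

First, we prove the quantitative theorem by moving the data distribution along
the segment from $P$ to $Q$. The expectation of a test function of the empirical
risk is a polynomial along this segment. Since the empirical risk is symmetric
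in the observations, the derivative of the polynomial is an average of the very
integrals that define $\zeta_p(P,Q)$, and the mean value theorem concludes. The
differentiation formula is classical: it is the first derivative of a polynomial
functional in the calculus of von Mises \cite{vM47}, and its Bernoulli version
is known as the Margulis-Russo formula \cite{Rus81}. Our contribution is its use
for this theorem.

Second, we derive the qualitative robustness theorem
\cite[Theorem~4.1]{GXZ20} from the same calculation. In \cite{GXZ20} it has a
separate proof, which combines Ranga Rao's theorem \cite{Rao62}, a uniform
Glivenko-Cantelli property and Strassen's theorem. Here the additional
ingredients are Skorokhod's representation and Fatou's lemma.

Third, we observe that uniform consistency \cite[Theorem~5.2]{GXZ20} follows as
well, because our bound does not depend on the sample size.

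Section 2 fixes the model and the metrics. Section 3.1 contains the entire proof
of the main theorem, Sections 3.2 and 4 give the two consequences, and Section 5
concludes. Results of \cite{GXZ20} are numbered as in the arXiv version of May
2020.

\section{Problem statement}

Let the input space $X$ and the output space $Y$ be subsets of separable normed
spaces, typically $\R^n$ and $\R$. We equip $Z=X\times Y$ with a norm
$\|\cdot\|$ that induces the product topology, and write $z=(x,y)$. Let
$\mathscr{P}(Z)$ be the set of Borel probability measures on $Z$. The models
form a nonempty subset $\F$ of an RKHS $\mathcal{H}_k$ with kernel $k$ and norm
$\|\cdot\|_k$, so that $f(x)=\langle f,k(\cdot,x)\rangle$. A model $f$ incurs
the loss $c(z,f(x))\geq 0$ at $z$, and the optimal expected risk is
$$
\vt(P):=\inf_{f\in\F}\int_Z c(z,f(x))\,P(dz).
$$

\subsection{Sample average approximation and contamination}

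For a sample $\vec z=(z^1,\dots,z^N)$ and a parameter $\lambda\geq0$, which may
depend on $N$, the regularized empirical risk is
\begin{equation}\label{eq:risk}
\hat\vt_N(\vec z,\lambda):=\inf_{f\in\F}
\Big\{\frac1N\sum_{j=1}^N c(z^j,f(x^j))+\lambda\|f\|_k^2\Big\}.
\end{equation}
When the observations are independent with distribution $P$, its law is
$$
\Law_{N,\lambda}(P):=P^{\otimes N}\circ\hat\vt_N(\cdot,\lambda)^{-1}.
$$
Statistical robustness compares $\Law_{N,\lambda}(P)$ with
$\Law_{N,\lambda}(Q)$, where $Q$ generates the contaminated data.

\subsection{Probability metrics}

\begin{defi}[Fortet-Mourier and Kantorovich metrics]
For $p\geq1$, let $c_p(z,z'):=\max\{1,\|z\|,\|z'\|\}^{p-1}$, and let $\F_p(Z)$
consist of the functions $h:Z\to\R$ such that
$|h(z)-h(z')|\leq c_p(z,z')\|z-z'\|$ for all $z,z'\in Z$. Then
$$
\zeta_p(P,Q):=\sup_h\Big|\int_Z h(z)\,(Q-P)(dz)\Big|,
$$
where $h$ ranges over the members of $\F_p(Z)$ that are integrable under $P$ and
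$Q$. For distributions $\nu,\nu'$ on $\R$ with finite means,
$\dd_{K,1}(\nu,\nu')$ is the supremum of $|\int g\,d\nu-\int g\,d\nu'|$ over all
$1$-Lipschitz functions $g:\R\to\R$.
\end{defi}

For a continuous function $\phi:Z\to[0,\infty)$, let
$\M_Z^\phi:=\{P\in\mathscr{P}(Z):\int\phi\,dP<\infty\}$. From Section 3.2
onwards we give this set the metric
$$
\dd_\phi(P,Q):=\dP(P,Q)+\Big|\int\phi\,dP-\int\phi\,dQ\Big|.
$$
Here the Prokhorov distance $\dP(P,Q)$ is the infimum of those $\epsilon>0$ for
which $P(A)\leq Q(A^\epsilon)+\epsilon$ for all Borel sets $A$, with
$A^\epsilon$ the open $\epsilon$-neighbourhood of $A$. On a separable metric
space it metrizes weak convergence \cite[Theorem~11.3.3]{Dud02}.

\section{Statistical robustness}

\subsection{Quantitative robustness}

We need a growth condition and a Lipschitz condition on the loss, both taken
from \cite{GXZ20}.

\begin{assu}\label{A:growth}
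There is a continuous function $\phi:Z\to[0,\infty)$ with
$c(z,f(x))\leq\phi(z)$ for all $z\in Z$ and $f\in\F$.
\end{assu}

\begin{assu}\label{A:Lip}
For some $p\geq1$, all $f\in\F$ and all $z,z'\in Z$,
$$
|c(z,f(x))-c(z',f(x'))|\leq c_p(z,z')\|z-z'\|.
$$
\end{assu}

\begin{thm}[Quantitative statistical robustness]\label{T:main}
Under Assumptions \ref{A:growth} and \ref{A:Lip},
\begin{equation}\label{eq:main}
\dd_{K,1}\big(\Law_{N,\lambda}(P),\Law_{N,\lambda}(Q)\big)\leq\zeta_p(P,Q)
\end{equation}
for all $N\geq1$, $\lambda\geq0$ and $P,Q\in\M_Z^\phi$. For $p=1$, the right
hand side is the Kantorovich distance between $P$ and $Q$.
\end{thm}

\begin{pf}
Fix a $1$-Lipschitz function $g:\R\to\R$, and let
$\psi:=g(\hat\vt_N(\cdot,\lambda))$, a symmetric function on $Z^N$. It is
measurable because an infimum of continuous functions is upper semicontinuous.
It is integrable under $(P+Q)^{\otimes N}$ because
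$0\leq\hat\vt_N\leq\frac1N\sum_j\phi(z^j)+\lambda\|f_0\|_k^2$ for any fixed
$f_0\in\F$.

Write a sample as $(z,w)$, where $w$ collects the last $N-1$ observations (and
is absent if $N=1$). Only one term of the objective in (\ref{eq:risk}) depends
on $z$, so
\begin{equation}\label{eq:one}
N|\psi(z,w)-\psi(z',w)|
\leq\sup_{f\in\F}|c(z,f(x))-c(z',f(x'))|
\leq c_p(z,z')\|z-z'\|.
\end{equation}
That is, $N\psi(\cdot,w)\in\F_p(Z)$ for every $w$.

Let $\mu_t:=P+t(Q-P)$ and $u(t):=\int\psi\,d\mu_t^{\otimes N}$. The integral is
linear in each of the $N$ factors $\mu_t$. Hence $u$ is a polynomial, and by the
product rule $u'(t)$ is a sum of $N$ integrals, each with one factor $\mu_t$
replaced by $Q-P$. They are all equal since $\psi$ is symmetric. For
$t\in[0,1]$, $\mu_t$ is a probability measure, and therefore
\begin{equation}\label{eq:der}
|u'(t)|=\Big|\int_{Z^{N-1}}\Big[\int_Z N\psi(z,w)\,(Q-P)(dz)\Big]
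\mu_t^{\otimes(N-1)}(dw)\Big|\leq\zeta_p(P,Q).
\end{equation}
By the mean value theorem, $|u(1)-u(0)|\leq\zeta_p(P,Q)$. Taking the supremum
over $g$ gives (\ref{eq:main}).
\end{pf}

Three comments relate the theorem and its proof to earlier work.

First, Theorem \ref{T:main} contains \cite[Theorem~4.2]{GXZ20}, with the same
constant and the same class of distributions. The statement there also assumes
that $\F$ is bounded in $\mathcal{H}_k$ and that $\phi$ is coercive. We have
used neither.

Second, (\ref{eq:der}) takes the place of the tensorization lemma
\cite[Lemma~4.1]{GXZ20}. That lemma defines a function class and a pseudo-metric
on $Z^N$, shows that partial integrals of these functions are locally Lipschitz,
compares products of unequal measures which differ in one factor, and telescopes
along $P^{\otimes(N-j)}\otimes Q^{\otimes j}$. The product rule is the
infinitesimal counterpart of telescoping. What the segment gains is that the
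sample remains i.i.d.\ throughout, so that symmetry reduces the $N$ comparisons
to a single integral, to which the definition of $\zeta_p$ applies as it stands.

Third, the proof involves no coupling. Coupling the samples bounds the left hand
side of (\ref{eq:main}) by the optimal transport cost for
$c_p(z,z')\|z-z'\|$. For $p=1$, the equality of this cost with $\zeta_1$ is the
Kantorovich-Rubinstein theorem. For $p>1$ the cost can exceed $\zeta_p$: for the
Dirac measures at $0$ and $2$ on $\R$ and $p=2$, it equals $4$, whereas
$|h(2)-h(0)|\leq|h(2)-h(1)|+|h(1)-h(0)|\leq3$ for all $h\in\F_2(\R)$. One must
then pass to a smaller cost that satisfies the triangle inequality, and invoke
duality for it. The proof above uses only Fubini's theorem and calculus in one
variable.

\begin{ex}
The constant in (\ref{eq:main}) is optimal for every $N$, $\lambda$ and $p$.
Take $X=\{0\}$, $Y=[0,1]$, $\|z\|=|y|$, $\F=\{0\}$ and $c(z,f(x))=|y-f(x)|$, so
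that $\hat\vt_N$ is the mean of the outputs. If $P$ and $Q$ are the Dirac
measures at $y=0$ and $y=1$, both sides equal $1$.
\end{ex}

\subsection{Qualitative robustness}

We now replace the Lipschitz condition by continuity.

\begin{assu}\label{A:cont}
\begin{itemize}
\item[(a)] The map $x\mapsto k(\cdot,x)$ from $X$ to $\mathcal{H}_k$ is
continuous, and $\sup_{f\in\F}\|f\|_k\leq\beta$ for some $\beta>0$.
\item[(b)] The function $c$ is continuous on $Z\times D$, where $D\subset\R$ is
a closed set that contains the values of all $f\in\F$.
\end{itemize}
\end{assu}

These are Assumptions 3.1 and 3.2(b) of \cite{GXZ20}, where $D=Y$ is implicitly
taken to be closed. Consider the pseudo-metric in the middle of (\ref{eq:one}),
$$
\rho(z,z'):=\sup_{f\in\F}|c(z,f(x))-c(z',f(x'))|\leq\phi(z)+\phi(z').
$$
Define $\zeta_\rho$ in the same way as $\zeta_p$, using the Borel functions $h$
with $|h(z)-h(z')|\leq\rho(z,z')$. They are integrable under every member of
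$\M_Z^\phi$. The next lemma is a statement of the type in Ranga Rao
\cite{Rao62}, proved by the standard device of almost sure representation.

\begin{lema}\label{L:cont}
Under Assumptions \ref{A:growth} and \ref{A:cont}, if $P_l,P\in\M_Z^\phi$ and
$\dd_\phi(P_l,P)\to0$, then $\zeta_\rho(P_l,P)\to0$.
\end{lema}

\begin{pf}
Let $z_l\to z$ in $Z$. For all $f\in\F$,
$$
|f(x)|\leq\beta\|k(\cdot,x)\|_k,\qquad
|f(x_l)-f(x)|\leq\beta\|k(\cdot,x_l)-k(\cdot,x)\|_k\to0.
$$
Thus all the points $(z_l,f(x_l))$ and $(z,f(x))$ lie in one compact subset of
$Z\times D$, on which $c$ is uniformly continuous. It follows that
$\rho(z_l,z)\to0$. By the triangle inequality, $\rho$ is continuous on
$Z\times Z$.

Since $Z$ is separable and $P_l\to P$ weakly, Skorokhod's representation theorem
\cite[Theorem~11.7.2]{Dud02} provides random variables $\xi_l\sim P_l$ and
$\xi\sim P$ with $\xi_l\to\xi$ almost surely. The nonnegative variables
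$\phi(\xi_l)+\phi(\xi)-\rho(\xi_l,\xi)$ tend to $2\phi(\xi)$ almost surely, and
$\bbe\phi(\xi_l)\to\bbe\phi(\xi)<\infty$. Fatou's lemma therefore gives
$\bbe\rho(\xi_l,\xi)\to0$. Finally,
$\zeta_\rho(P_l,P)=\sup_h|\bbe[h(\xi_l)-h(\xi)]|\leq\bbe\rho(\xi_l,\xi)$.
\end{pf}

\begin{thm}[Qualitative statistical robustness]\label{T:qual}
Under Assumptions \ref{A:growth} and \ref{A:cont},
\begin{equation}\label{eq:rho}
\dd_{K,1}\big(\Law_{N,\lambda}(P),\Law_{N,\lambda}(Q)\big)\leq\zeta_\rho(P,Q)
\end{equation}
for all $N\geq1$, $\lambda\geq0$ and $P,Q\in\M_Z^\phi$. Moreover, for each
$P\in\M_Z^\phi$ and $\epsilon>0$ there is $\delta>0$ such that
$$
Q\in\M_Z^\phi,\ \dd_\phi(P,Q)\leq\delta\ \Longrightarrow\
\sup_{N\geq1,\,\lambda\geq0}
\dP\big(\Law_{N,\lambda}(P),\Law_{N,\lambda}(Q)\big)\leq\epsilon.
$$
\end{thm}

\begin{pf}
The proof of Theorem \ref{T:main} uses Assumption \ref{A:Lip} only for the
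continuity of $z\mapsto c(z,f(x))$, which still holds, and for the second
inequality in (\ref{eq:one}). Stopping at the first inequality gives
(\ref{eq:der}) with $\zeta_\rho$ in place of $\zeta_p$, and hence
(\ref{eq:rho}).

By Lemma \ref{L:cont}, there is $\delta>0$ such that $\dd_\phi(P,Q)\leq\delta$
implies $\zeta_\rho(P,Q)\leq\epsilon^2$. It remains to recall why
$\dd_{K,1}(\nu,\nu')\leq\epsilon^2$ implies $\dP(\nu,\nu')\leq\epsilon$. For a
nonempty Borel set $A\subset\R$, the function
$g:=\max\{0,\epsilon-\mathrm{dist}(\cdot,A)\}$ is $1$-Lipschitz, so
$\epsilon\nu(A)\leq\int g\,d\nu\leq\int g\,d\nu'+\epsilon^2
\leq\epsilon\nu'(A^\epsilon)+\epsilon^2$.
\end{pf}

The theorem contains \cite[Theorem~4.1]{GXZ20}, which requires $N$ to be large,
$\lambda$ to be small, and the distributions to have uniformly bounded moments
of $\phi$ of some order greater than one. Note also that each loss
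$z\mapsto c(z,f(x))$ is a test function for $\zeta_\rho$, so
\begin{equation}\label{eq:stab}
|\vt(P)-\vt(Q)|\leq\zeta_\rho(P,Q).
\end{equation}
With Lemma \ref{L:cont}, this shows that $\vt$ is continuous on
$(\M_Z^\phi,\dd_\phi)$, which gives the stability result
\cite[Theorem~3.1]{GXZ20}.

\section{Uniform consistency}

Because (\ref{eq:rho}) holds for all $N$ at once, it turns consistency at each
distribution into consistency uniformly over compact sets of distributions.

\begin{thm}[Uniform consistency]
Let Assumptions \ref{A:growth} and \ref{A:cont} hold, and let $\M$ be a compact
subset of $(\M_Z^\phi,\dd_\phi)$. If $\delta>0$ and
$0\leq\lambda_N\leq\delta/(2\beta^2)$, then
$$
\lim_{N\to\infty}\ \sup_{P\in\M}
P^{\otimes N}\big(|\hat\vt_N(\cdot,\lambda_N)-\vt(P)|\geq\delta\big)=0,
$$
uniformly over such choices of $\lambda_N$.
\end{thm}

\begin{pf}
Let $e_N(P):=\int\min\{1,|\hat\vt_N(\cdot,0)-\vt(P)|\}\,dP^{\otimes N}$. The
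empirical measures $P_N$ of an i.i.d.\ sequence with distribution $P$ converge
weakly to $P$ almost surely \cite[Theorem~11.4.1]{Dud02}, and
$\int\phi\,dP_N\to\int\phi\,dP$ almost surely by the strong law of large
numbers. Since $\vt$ is continuous, $\hat\vt_N(\cdot,0)=\vt(P_N)\to\vt(P)$
almost surely, and so $e_N(P)\to0$.

By (\ref{eq:rho}) and (\ref{eq:stab}), $|e_N(P)-e_N(Q)|\leq2\zeta_\rho(P,Q)$.
The functions $e_N$ are thus equicontinuous by Lemma \ref{L:cont}, and they tend
to zero uniformly on the compact set $\M$. Regularization changes the optimal
value by at most $\lambda_N\beta^2\leq\delta/2$, so Markov's inequality bounds
the probability in the statement by $e_N(P)/\min\{1,\delta/2\}$.
\end{pf}

This is \cite[Theorem~5.2]{GXZ20} without its H\"older condition on the loss and
without its higher moment bound.

\section{Concluding remarks}

The quantitative robustness of the empirical risk comes down to two facts: the
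optimal value is symmetric in the observations, and each observation enters it
with weight $1/N$. The proof of Theorem \ref{T:main} therefore applies unchanged
to any symmetric, measurable and integrable statistic that satisfies the bound
in (\ref{eq:one}). It does rely on the independence of the observations, and it
gives no rate of convergence in $N$, so the exponential estimates of
\cite[Theorem~5.1]{GXZ20} lie outside its scope.

\begin{thebibliography}{99}

\bibitem{BiF81}
P.~J. Bickel and D.~A. Freedman, Some asymptotic theory for the bootstrap,
\emph{Ann. Statist.}, 9 (1981), pp.~1196--1217.

\bibitem{BDV19}
B.~Bobbia, C.~Dombry and D.~Varron, The coupling method in extreme value theory,
arXiv:1912.03155, 2019.

\bibitem{CXZ24}
R.~Chen, H.~Xu and H.~Z\"ahle, Distributional stability of sparse inverse
covariance matrix estimators, arXiv:2407.05110, 2024.

\bibitem{CDS10}
R.~Cont, R.~Deguest and G.~Scandolo, Robustness and sensitivity analysis of risk
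measurement procedures, \emph{Quant. Finance}, 10 (2010), pp.~593--606.

\bibitem{Dud02}
R.~M. Dudley, \emph{Real Analysis and Probability}, Cambridge University Press,
2002.

\bibitem{GuX21}
S.~Guo and H.~Xu, Statistical robustness in utility preference robust
optimization models, \emph{Math. Program.}, 190 (2021), pp.~679--720.

\bibitem{GXZ20}
S.~Guo, H.~Xu and L.~Zhang, Statistical robustness of empirical risks in machine
learning, arXiv:2005.08458, 2020. Revised version in \emph{J. Mach. Learn.
Res.}, 24(125) (2023), pp.~1--38.

\bibitem{Ham71}
F.~R. Hampel, A general qualitative definition of robustness,
\emph{Ann. Math. Statist.}, 42 (1971), pp.~1887--1896.

\bibitem{KSZ14}
V.~Kr\"atschmer, A.~Schied and H.~Z\"ahle, Comparative and qualitative
robustness for law-invariant risk measures, \emph{Finance Stoch.}, 18 (2014),
pp.~271--295.

\bibitem{vM47}
R.~von Mises, On the asymptotic distribution of differentiable statistical
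functions, \emph{Ann. Math. Statist.}, 18 (1947), pp.~309--348.

\bibitem{Rao62}
R.~Ranga Rao, Relations between weak and uniform convergence of measures with
applications, \emph{Ann. Math. Statist.}, 33 (1962), pp.~659--680.

\bibitem{Rus81}
L.~Russo, On the critical percolation probabilities,
\emph{Z. Wahrsch. Verw. Gebiete}, 56 (1981), pp.~229--237.

\bibitem{WXM20}
W.~Wang, H.~Xu and T.~Ma, Quantitative statistical robustness for tail-dependent
law invariant risk measures, arXiv:2006.15491, 2020.

\bibitem{ZXS24}
S.~Zhang, H.~Xu and H.~Sun, Statistical robustness of kernel learning estimator
with respect to data perturbation, arXiv:2406.10555, 2024.

\end{thebibliography}

\end{document}
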